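# Exact Large-Sample Limits of Semi-Implicit Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bernstein–von Mises theorem is established for semi-implicit variational inference (SIVI) with a fixed number $K$ of mixing samples. It concerns models with a global parameter and one latent variable per observation, where mean-field inference underestimates the posterior variance, and it allows arbitrary mean-field conditionals and mixing distributions. As the sample size grows, the SIVI posterior of the parameter converges in total variation to a law determined by $K$ and the missing information. This law is the mean-field Gaussian if the convergence rate of EM is at most $(K+1)^{-2}$, and is non-Gaussian otherwise. Its variance is too small for every finite $K$. Both the variance deficit and the gap to the log evidence decay as $K^{-4/(r+4)}$, where $r$ is the rank of the missing information, and both leading constants are determined. Consequently, SIVI recovers the joint posterior of the parameter and all latent variables if and only if $K\to\infty$, however slowly. The proofs rest on a fact that holds in every model: the SIVI objective is concave in the mixing distribution.

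## 1. Introduction

Variational inference (VI) approximates a posterior by maximizing the evidence lower bound (ELBO) over a tractable family. Its standard application is a hierarchical model with a global parameter $\theta$ and a latent variable $z_i$ for each of $N$ observations. Mean-field VI (MFVI) treats these unknowns as independent. As a result, it reports the uncertainty about $\theta$ that would be correct if the $z_i$ had been observed, an error that persists as $N\to\infty$ (Wang & Titterington, 2005; Han & Yang, 2019).

Yin & Zhou (2018) proposed semi-implicit VI (SIVI) to remove errors of this kind. SIVI mixes a factorized conditional distribution over an arbitrary, possibly implicit, mixing distribution. It maximizes a surrogate ELBO that uses $K$ additional mixing samples. In their experiments, moderate values of $K$ gave posteriors close to those of Markov chain Monte Carlo (MCMC).

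The surrogate converges to the ELBO when the variational distribution is fixed and $K\to\infty$. In practice, however, $K$ is fixed, the variational distribution is optimized for that $K$, and the number of latent variables grows with the data. This leaves open what SIVI returns, how much of the lost variance it restores, and how $K$ must scale with $N$.

We answer these questions through three contributions: 1) the surrogate is shown to be concave in the mixing distribution, so that the optimal SIVI posterior is unique; 2) for every fixed $K$, the large-sample limit of this posterior is identified, together with the exact condition under which it collapses to MFVI; and 3) the remaining error is computed as $K\to\infty$, with sharp constants. The $K$ needed for a given accuracy stays bounded as $N$ grows. The error decays in $K$ at the rate of kernel density estimation, although the model is parametric, and no mean-field conditional or mixing distribution improves on it.

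## 2. SIVI in Latent Variable Models

### 2.1. Surrogate ELBO

Let $p$ be a posterior density, $\{q_\psi\}$ a jointly measurable family of conditional densities, and $\mu$ a mixing distribution. Write $n=K+1$, draw $\psi_0,\dots,\psi_K$ independently from $\mu$, and define

$$h=\int q_\psi\,d\mu,\qquad \hat h=\frac1n\sum_{j=0}^Kq_{\psi_j},\qquad \mathcal E(\psi)=\mathrm{KL}(q_\psi\|p).$$

SIVI returns $h$. Its regularizer is $B_K=\mathbb E\,\mathrm{KL}(q_{\psi_0}\|\hat h)\in[0,\log n]$. The log evidence exceeds the surrogate ELBO $\underline{\mathcal L}_K$ by the *gap*

$$F_K(\mu)=\int\mathcal E\,d\mu-B_K=\mathbb E\,\mathrm{KL}(\hat h\|p)=\mathrm{KL}(h\|p)+\mathbb E\,\mathrm{KL}(\hat h\|h).\tag{1}$$

The representation through $\hat h$, and the fact that $F_K$ is nonincreasing in $K$, are due to Molchanov et al. (2019, Theorem 1).

### 2.2. Model Assumptions

Let $\theta\in\mathbb R^d$, let the $z_i$ take values in standard Borel spaces, and let the posterior be

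$$p_N(\theta,z_{1:N})=p(\theta\,|\,x_{1:N})\prod_{i=1}^Np(z_i\,|\,x_i,\theta).$$

We take as conditionals **all** product densities $q(\theta)\prod_iq_i(z_i)$, and write $G_{N,K}=\inf_\mu F_K(\mu)$.

Given a center $\hat\theta_N$ and a positive definite matrix $I_o$, put $u=\sqrt N I_o^{1/2}(\theta-\hat\theta_N)$. Let $\pi_N$ be the posterior density of $u$, and $P_{N,u}$ the product law of $z_{1:N}$ given $u$ and the data. Write $\varphi$ for a standard normal density. We fix the data sequence and assume the following, for some $r\times d$ matrix $R$ of rank $r\ge1$.

- **(A1)** $\pi_N\to\varphi$ uniformly on compact sets.
- **(A2)** $\mathrm{KL}(P_{N,t}\|P_{N,u})\to\frac12|R(t-u)|^2$ uniformly on compact sets.
- **(A3)** There is a statistic $S_N=\sum_i\xi_{N,i}(z_i)$, with $\max_i\|\xi_{N,i}\|_\infty\to0$, that converges in law to $\mathcal N(Ru,I_r)$ under $P_{N,u}$ for every $u$.

Assumption (A1) is the local form of the classical Bernstein–von Mises theorem for the exact posterior, with $I_o$ the observed-data Fisher information. The other two express local asymptotic normality of the latent variables given the data. They hold for the usual conditionally conjugate models. All proofs are in Appendix A.

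**Proposition 1** (Exponential families). *Let the $x_i$ be iid, let $\hat\theta_N\to\theta_0$ almost surely, and let $p(z\,|\,x,\theta)\propto e^{\eta(\theta)\cdot T(x,z)}$ relative to a base measure that may depend on $x$. Suppose $\eta$ is continuously differentiable near $\theta_0$. Suppose also that the supremum of $\mathbb E_\eta[\,|T-\mathbb E_\eta(T|x)|^3\,|\,x]$ over a neighborhood of $\eta(\theta_0)$ is integrable. If the missing information*

$$I_m=\dot\eta(\theta_0)^\top\,\mathbb E[\mathrm{Cov}_{\theta_0}(T\,|\,x)]\,\dot\eta(\theta_0)$$

*is nonzero, then (A2) and (A3) hold almost surely with $R^\top R=I_o^{-1/2}I_mI_o^{-1/2}$.*

In general we define

$$J=R^\top R,\qquad \Sigma=RR^\top,\qquad \rho^2=\frac{\lambda_{\max}(J)}{1+\lambda_{\max}(J)}.$$

Thus $\det\Sigma$ is the product of the nonzero eigenvalues of $J$. The number $\rho^2$ is the largest fraction of missing information, which is the convergence rate of the EM algorithm (Dempster et al., 1977).

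### 2.3. Limit Problem

The *limit problem* is SIVI on $\mathbb R^d\times\mathbb R^r$ with target and conditionals

$$P(u,S)=\varphi(u)\,\varphi(S-Ru),\qquad q_\psi(u,S)=f(u)\,\varphi(S-m).\tag{2}$$

Here $\psi=(f,m)$ ranges over all densities $f$ and all $m\in\mathbb R^r$. We denote its optimal gap by $\Delta_K$, which depends only on $K$ and $J$.

The second factor of $q_\psi$ has fixed covariance. This reflects the main constraint on mean-field conditionals: at bounded cost, a product distribution over the latent variables can shift $S_N$ but cannot shrink it.

## 3. Limit Theory for SIVI

### 3.1. Concavity of the Surrogate

The first result needs none of the model assumptions.

**Theorem 1** (Concavity). *Consider any posterior and any conditional family for which $\inf F_K<\infty$.*

1. *$F_K$ is convex in $\mu$. If $K\ge1$, all its minimizers have the same marginal $h$.*
2. *For every positive density $g$ and every $\mu$,*
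$$\mathbb E\,\mathrm{KL}(\hat h\|g)\ge n\int\mathrm{KL}\Big(\frac{q_\psi+Kg}{n}\,\Big\|\,g\Big)d\mu(\psi).\tag{3}$$
3. *Every minimizer is concentrated on $\{\psi:\mathcal E(\psi)\le\inf\mathcal E+1+\log n\}$.*

The right side of (3) is linear in $\mu$. It lets us bound the gap of every mixing distribution by examining one conditional at a time.

### 3.2. Bernstein–von Mises Theorem

From now on we assume (A1)–(A3). We call a sequence $\mu_N$ *asymptotically optimal* if $F_K(\mu_N)-G_{N,K}\to0$.

**Theorem 2** (Limit at fixed $K$). *Fix $K\ge0$. The limit problem has a minimizer, and all its minimizers give $u$ the same marginal law $H_K$. Moreover, $G_{N,K}\to\Delta_K$. For every asymptotically optimal sequence, the SIVI posterior of $u$ converges to $H_K$ in total variation.*

For $K=0$ we recover the mean-field limit

$$H_0=\mathcal N\big(0,(I+J)^{-1}\big),\qquad \Delta_0=\tfrac12\log\det(I+J).$$

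### 3.3. Degeneracy and Variance Underestimation

Yin & Zhou (2018) introduced $B_K$ to keep SIVI from degenerating to ordinary VI. The next theorem determines when it succeeds.

**Theorem 3** (Shape of the limit).

1. *If $(K+1)\rho\le1$, then $H_K=H_0$ and $\Delta_K=\Delta_0$.*
2. *If $(K+1)\rho>1$, then $\Delta_K<\Delta_0$ and $H_K$ is not Gaussian.*
3. *For every $K$, the law $H_K$ is symmetric about zero, $\log(dH_K/dH_0)$ is Lipschitz, and*
$$(I+J)^{-1}\preceq\mathrm{Cov}(H_K)\preceq I.$$
*The second inequality is strict on the range of $J$.*

Thus the limit always underestimates the variance, and its log density keeps the mean-field quadratic decay in the tails.

### 3.4. Sharp Dependence on K

**Theorem 4** (Sharp rate). *Let $\Pi$ be the orthogonal projection onto the range of $J$. As $K\to\infty$,*

$$\Delta_K=(1+o(1))\,\frac{(1+4/r)^{r/2}}{r+4}\left(\frac{\Gamma(\frac r2+3)\sqrt{\det\Sigma}}{K}\right)^{4/(r+4)},\tag{4}$$

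$$\mathrm{Cov}(H_K)=I-\frac{4}{r+4}\,\Delta_K\,\Pi+o(\Delta_K).\tag{5}$$

The exponent comes from a trade-off between the last two terms of (1). Suppose the conditional of $Ru$ has width $\varepsilon$. The latent variables cannot follow $u$ within that width, which costs order $\varepsilon^4$. Covering the posterior with $K+1$ random conditionals of that width costs order $\varepsilon^{-r}/K$. The proof shows that no other construction does better, and that smoothing with a variable-width Epanechnikov kernel attains the constant.

**Corollary 1** (Exactness and coverage). *Let $K=K_N$, and let $h_N$ be the marginals of an asymptotically optimal sequence. Then $\mathrm{KL}(h_N\|p_N)\to0$ if and only if $K_N\to\infty$.*

*Now fix $K$. Suppose that the assumptions hold almost surely with nonrandom $I_o$ and $R$, and that $\sqrt NI_o^{1/2}(\theta_0-\hat\theta_N)$ converges in law to $\mathcal N(0,I)$. Then the equal-tailed SIVI credible interval for any nonzero linear functional of $\theta$ has limiting coverage within $\sqrt{\Delta_K/2}$ of its nominal level.*

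The divergence in the first statement is between joint distributions of $\theta$ and all $N$ latent variables, and is not divided by $N$.

### 3.5. Gaussian Conditionals

Restricting the conditionals can only increase the gap, so (4) is a lower bound for every parametric mean-field family. A simple family with a $d$-dimensional mixing variable nearly attains it.

**Proposition 2.** *Suppose also that $-\log\pi_N(u)$ and $\mathrm{KL}(P_{N,t}\|P_{N,u})$ are bounded above on the whole space by a polynomial in $|t|$ and $|u|$, uniformly in $N$. Take*

$$q_\psi(\theta,z_{1:N})=\mathcal N(\theta;\psi,\Xi)\prod_ip(z_i\,|\,x_i,\theta=\psi).$$

*For a suitable covariance $\Xi$ and Gaussian mixing distribution, $\limsup_NF_K=O\big(K^{-4/(r+4)}\log^{r/2}K\big)$.*

## 4. Related Work

Many methods replace the SIVI surrogate by another objective or gradient estimator. They use reverse models (Sobolev & Vetrov, 2019), MCMC (Titsias & Ruiz, 2019), kernel discrepancies (Cheng et al., 2024), or learned scores (Wang et al., 2026). The regularizer $B_K$ is also the InfoNCE bound with its optimal critic (Poole et al., 2019). The logarithmic limit on what a mixture can gain over its best component goes back to Jaakkola & Jordan (1998). That limit gives only $\Delta_K\ge\Delta_0-\log(K+1)$, which is vacuous for large $K$.

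The closest work is Plummer (2025). It proves $\Gamma$-convergence of SIVI objectives as the sample size and $K$ both diverge, and transfers the Bernstein–von Mises property to approximations with small total variation error. Our results differ in two ways: *1)* $K$ is fixed while the latent dimension grows, so the error does not vanish and the limit is generally non-Gaussian; and *2)* the dependence on $K$ is determined by matching upper and lower bounds, with no moment assumption on importance weights. Huix et al. (2024) bound the error of an optimized $n$-component Gaussian mixture by $O(n^{-1}\log n)$, for targets that are exact mixtures of the components and satisfy a second-moment condition. The target (2) is not an exact mixture of its conditionals.

Large-sample theory for MFVI is developed by Wang & Titterington (2005), Wang & Blei (2019), and Han & Yang (2019). Its variance can also be corrected by linear response (Giordano et al., 2015), or by letting the local factors depend directly on $\theta$ (Hoffman & Blei, 2015). Our lower bound does not apply to those methods.

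Several proof ideas are borrowed. Theorem 2 follows the pattern of Le Cam's limit experiments (van der Vaart, 1998), and the kernel in Theorem 4 is that of Epanechnikov (1969). Laplace representations of logarithms are standard (Merhav & Sason, 2020). For $K=1$, concavity amounts to the known negative definiteness of the Jensen–Shannon divergence (Fuglede & Topsøe, 2004). Lemma 3 is a variant of the score-versus-Hellinger bounds of Jiang & Zhang (2009).

## 5. Examples

### 5.1. Gaussian Random Effects

Let $z_i\sim\mathcal N(\theta,\tau^2)$ and $x_i\,|\,z_i\sim\mathcal N(z_i,\sigma^2)$, with known variances and a Gaussian prior. Then $r=1$ and $J=\sigma^2/\tau^2$. SIVI has the same limit as MFVI exactly when $(K+1)^2\le1+\tau^2/\sigma^2$.

For $\sigma=\tau$, MFVI loses half of the variance and has gap $0.35$. At $K=100$, the leading terms of (4) and (5) are a gap of about $0.03$ and a variance loss of about $2\%$. Neither depends on $N$.

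### 5.2. Mixtures and Data Augmentation

The exponent depends only on the parameters that enter $p(z_i\,|\,x_i,\theta)$. In the following examples we assume (A1) and $I_m\ne0$.

For a mixture of $L$ Gaussians in $\mathbb R^k$ with ordered labels and an unknown common covariance, the label given $x_i$ follows a multinomial logistic model. Hence $r\le(L-1)(k+1)$, although $d$ grows quadratically in $k$.

In the augmented negative binomial model of Zhou & Carin (2015), the latent counts given the data depend only on the dispersion parameter. The rate is therefore $K^{-4/5}$. Proposition 1 also covers Pólya-Gamma logistic regression (Polson et al., 2013) with bounded covariates, by taking $\eta(\beta)=\beta\beta^\top$.

## 6. Conclusions

In regular latent variable models, a number of mixing samples that does not grow with the data brings SIVI within any prescribed divergence of the posterior. The limit at each $K$ solves a convex problem that depends only on the missing information, and its error is given by (4) and (5).

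These results describe global and nearly global optima of the surrogate. They do not assert that gradient ascent on a neural network finds one. Theorem 4 takes $N\to\infty$ before $K\to\infty$, and the range of jointly growing $(N,K)$ over which its constants remain valid is left open.

# Supplementary Material

## A. Proofs

We use standard properties of KL divergence (Dupuis & Ellis, 1997): the chain rule, data processing, joint convexity, joint weak lower semicontinuity, and approximation by finite partitions. We also use the Donsker–Varadhan (DV) inequality

$$\mathbb E_q\chi\le\mathrm{KL}(q\|p)+\log\mathbb E_pe^\chi.$$

It implies that measures within bounded divergence of a tight family form a tight family. Throughout, $\Phi(x)=x\log x-x+1$.

### A.1. Concavity

*Proof of Theorem 1.* For $x\ge0$,

$$\Phi(x)=\int_0^\infty k_t(x)\,\frac{dt}{t^2},\qquad k_t(x)=e^{-tx}-e^{-t}+t(x-1)e^{-t}\ge0.$$

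Indeed, both sides have second derivative $1/x$ and vanish to first order at $x=1$.

Fix $z$. Let $X_j=q_{\psi_j}(z)/g(z)$, let $\bar X$ be their average, and put $\ell_{z,t}(\mu)=\mathbb Ee^{-tX_0/n}$. By independence,

$$\mathbb E\,k_t(\bar X)=\ell_{z,t}(\mu)^n-e^{-t}+t(\mathbb EX_0-1)e^{-t}.\tag{6}$$

By Tonelli's theorem, integrating (6) against $g(z)\,t^{-2}\,dt\,dz$ gives $\mathbb E\,\mathrm{KL}(\hat h\|g)$.

For part 1, take $g=p$. We may work on $\{p>0\}$, because a finite gap forces $q_\psi\ll p$ almost surely. Both $\ell_{z,t}$ and $\mathbb EX_0$ are affine in $\mu$, so $F_K$ is convex. If $n\ge2$, strict convexity of $\ell\mapsto\ell^n$ forces any two minimizers to have the same $\ell_{z,t}$ for almost all $(z,t)$. For almost every $z$, the variable $X_0$ then has the same law under both, and hence the same mean $h(z)/p(z)$.

For part 2, insert the tangent inequality $\ell^n\ge e^{-t}+ne^{-tK/n}(\ell-e^{-t/n})$ into (6). This gives $\mathbb Ek_t(\bar X)\ge n\,\mathbb Ek_t((X_0+K)/n)$, which integrates to (3).

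For part 3, note that $B_K$ is the expected mutual information between a uniform index $j\in\{0,\dots,K\}$ and $z\sim q_{\psi_j}$, given all the $\psi$'s. For any $i$, this information equals

$$I(\mathbf 1_{j=i};z)+\tfrac Kn I(j;z\,|\,j\ne i).$$

The second term does not involve $\psi_i$. The first lies between $0$ and the binary entropy of $1/n$, which is at most $(1+\log n)/n$. Hence replacing every $\psi$ in a set $D$ by a fixed $\psi^*$ lowers $B_K$ by at most $(1+\log n)\mu(D)$. For $D=\{\mathcal E>\mathcal E(\psi^*)+1+\log n\}$, the replacement strictly lowers $F_K$ unless $\mu(D)=0$. Let $\mathcal E(\psi^*)$ approach $\inf\mathcal E$. □

### A.2. Passage to the Limit

*Proof of Proposition 1.* Let $W_i$ be the assumed supremum of third moments at $x_i$. Almost surely $\sum_{i\le N}W_i=O(N)$. The functions $V_N(\eta)=N^{-1}\sum_i\mathrm{Cov}_\eta(T|x_i)$ are therefore uniformly Lipschitz near $\eta(\theta_0)$. By the law of large numbers, $V_N(\eta_N)\to V=\mathbb E\,\mathrm{Cov}_{\theta_0}(T|x)$ whenever $\eta_N\to\eta(\theta_0)$.

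Let $\eta_u$ be the natural parameter at the local parameter $u$. Uniformly on compact sets, $\sqrt N(\eta_u-\eta_0)\to Du$ with $D=\dot\eta(\theta_0)I_o^{-1/2}$. Taylor's formula for the log partition function gives (A2) with $R^\top R=D^\top VD$.

Under $P_{N,u}$, the sum

$$Z_N=N^{-1/2}\sum_i\big\{T(x_i,z_i)-\mathbb E_{\eta_0}(T|x_i)\big\}$$

has mean tending to $VDu$ and covariance tending to $V$. The third absolute moments of its terms sum to $O(N^{-1/2})$. By Lyapunov's theorem, $\Sigma^{-1}RD^\top Z_N$ converges in law to $\mathcal N(Ru,I)$. Setting each term to zero when its norm exceeds $N^{-1/12}$ changes the sum with probability $O(N^{-1/4})$. This gives (A3). □

**Lemma 1.** *In the limit problem, let $q^*=\mathcal N(0,(I+J)^{-1})\otimes\mathcal N(0,I_r)$ and $\Delta^*=\frac12\log\det(I+J)$. Whenever $F_K(\mu)$ is finite,*

$$F_K(\mu)=\Delta^*+\mathbb E\,\mathrm{KL}(\hat h\|q^*)-\mathbb E[m\cdot Ru]\ \ge\ \Delta^*+(1-n\rho)\,\mathbb E\,\mathrm{KL}(\hat h\|q^*).\tag{7}$$

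*Proof.* The identity follows from $\log(q^*/P)=\Delta^*-S\cdot Ru$. Put $a=(I+J)^{1/2}\int uf(u)\,du$. Since $\|R(I+J)^{-1/2}\|=\rho$,

$$\mathbb E[m\cdot Ru]\le\tfrac\rho2\,\mathbb E(|a|^2+|m|^2).$$

By DV with linear functions, $\mathrm{KL}(\hat h\|q^*)\ge\frac12|n^{-1}\sum_j(a_j,m_j)|^2$. The expectation of the right side is at least $\frac1{2n}\mathbb E(|a|^2+|m|^2)$. □

Since $\rho<1$, Lemma 1 shows that the point mass at $q^*$ is the unique minimizer for $K=0$, and that $\Delta_0=\Delta^*$.

**Lemma 2.** *Let $q_N=f_N\otimes Q_N$, with $Q_N=\prod_iq_{N,i}$, satisfy $\mathrm{KL}(q_N\|p_N)\le M$. Then every subsequence has a further subsequence along which the law of $S_N$ under $Q_N$ converges to $\mathcal N(m,I)$ for some $m$.*

*Proof.* The chain rule gives

$$\mathrm{KL}(f_N\|\pi_N)+\int f_N(u)\,\mathrm{KL}(Q_N\|P_{N,u})\,du\le M.$$

By (A1) the $\pi_N$ are tight, so the $f_N$ give mass at least $1/2$ to some fixed ball. That ball contains a point $u_N$ with $\mathrm{KL}(Q_N\|P_{N,u_N})\le2M$.

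Drop the index $N$ from the factors. Let $p_i$ be the factors of $P_{N,0}$, and put $d_i=\|\sqrt{q_i}-\sqrt{p_i}\|_2$. Squared Hellinger distance is at most KL divergence, so the triangle inequality and (A2) give $\sum_id_i^2=O(1)$.

Fix a unit vector $e$, and let $\zeta_i=e\cdot(\xi_{N,i}-\mathbb E_{p_i}\xi_{N,i})$. Then $\delta_N=\max_i\|\zeta_i\|_\infty\to0$. By (A3), Lindeberg's theorem, and convergence of types, $\mathbb E_{P_{N,0}}S_N\to0$ and $\sum_i\mathbb E_{p_i}\zeta_i^2\to1$. Minkowski's inequality gives

$$\Big|\Big(\sum_i\mathbb E_{q_i}\zeta_i^2\Big)^{1/2}-\Big(\sum_i\mathbb E_{p_i}\zeta_i^2\Big)^{1/2}\Big|\le\delta_N\Big(\sum_id_i^2\Big)^{1/2}\to0.$$

Also $|\mathbb E_{q_i}\zeta_i|\le d_i(\|\zeta_i\|_{L^2(q_i)}+\|\zeta_i\|_{L^2(p_i)})$. Hence $\sum_i|\mathbb E_{q_i}\zeta_i|=O(1)$ and $\sum_i(\mathbb E_{q_i}\zeta_i)^2=O(\delta_N)$.

Under $Q_N$, the sum $S_N$ thus has bounded mean, covariance tending to $I$, and independent uniformly small terms. Lindeberg's theorem completes the proof. □

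*Proof of Theorem 2.* Let a tilde denote the image of a measure under $(\theta,z_{1:N})\mapsto(u,S_N)$. By (A1) and (A3), $\tilde p_N\to P$ weakly.

*Step 1: $\limsup G_{N,K}\le\Delta_K$.* Take $\mu$ with finite gap in the limit problem. If $|m|\le L$ and $f$ gives mass at least $1/2$ to the ball of radius $L$, condition $f$ on that ball. Otherwise replace $(f,m)$ by a fixed compactly supported pair of finite cost. The new cost is at most $2\mathcal E(\psi)+O(1)$ and converges to $\mathcal E(\psi)$ as $L\to\infty$. By dominated convergence and lower semicontinuity of $B_K$, it suffices to treat such truncated $\mu$.

For these, use the conditionals $f\otimes P_{N,t}$ with $t=R^\top\Sigma^{-1}m$. By (A1) and (A2), their costs converge uniformly to

$$\mathrm{KL}(f\|\varphi)+\frac12\int f(u)\,|m-Ru|^2du,$$

which is the cost in (2). By (A3), their images converge weakly to $f\otimes\mathcal N(m,I)$. Data processing, lower semicontinuity, and Fatou's lemma show that the limit inferior of their regularizers is at least $B_K(\mu)$. The claim follows from (1).

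*Step 2: $\liminf G_{N,K}\ge\Delta_K$.* Let $\mu_N$ be asymptotically optimal. By Step 1 and $B_K\le\log n$, the mean costs are bounded. Markov's inequality then shows that the laws of the random measures $\tilde q_\psi$ are tight.

By Lemma 2, their bounded-Lipschitz distance from the closed set

$$\{f\otimes\mathcal N(m,I): f\text{ a probability measure},\ m\in\mathbb R^r\}$$

tends to zero in probability. Every subsequential limit law $\mu$ is therefore carried by that set. Along the subsequence, data processing and lower semicontinuity give

$$\liminf F_K(\mu_N)\ge\mathbb E_\mu\mathrm{KL}(\hat h\|P).$$

In particular, $f$ almost surely has a density. Together with Step 1, this shows that $\mu$ minimizes the limit problem and that $G_{N,K}\to\Delta_K$. Its marginal $h$ is unique, by Theorem 1 if $K\ge1$ and by Lemma 1 if $K=0$.

*Step 3: total variation.* Continue along this subsequence and fix $\delta>0$. Choose a finite partition $\mathcal P$ of $\mathbb R^{d+r}$ into boxes of positive volume on which the discretized divergence satisfies $\mathbb E\,\mathrm{KL}_{\mathcal P}(\hat h\|P)\ge\Delta_K-\delta$. Identify each box with its preimage under $(u,S_N)$. By weak convergence and boundedness,

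$$\mathbb E\,\mathrm{KL}_{\mathcal P}(\hat h_N\|p_N)\to\mathbb E\,\mathrm{KL}_{\mathcal P}(\hat h\|P).$$

Put $h_N^{\mathcal P}=\sum_{D\in\mathcal P}h_N(D)\,p_N(\cdot\,|D)$, and define $h^{\mathcal P}$ from $h$ and $P$ in the same way. The chain rule and convexity give

$$\mathrm{KL}(h_N\|h_N^{\mathcal P})\le\delta+o(1),\qquad \mathrm{KL}(h\|h^{\mathcal P})\le\delta.$$

The $u$-marginal of $p_N(\cdot\,|D)$ has density $\pi_N(u)P_{N,u}((u,S_N)\in D)/p_N(D)$. By (A1), (A3), and Scheffé's lemma, it converges in total variation to that of $P(\cdot\,|D)$. Also $h_N(D)\to h(D)$. Apply Pinsker's inequality and let $\delta\to0$. The limit $H_K$ does not depend on the subsequence. □

### A.3. Shape of the Limit

After rotating $u$, we may take $R=(\Sigma^{1/2},0)$. Under $P$, the last $d-r$ coordinates of $u$ are independent standard normals. Deleting them cannot increase the gap, and appending a standard normal factor to each conditional preserves it. By uniqueness, $H_K$ has this independent standard normal factor.

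We therefore assume $d=r$ and put $v=\Sigma^{1/2}u$. The target and conditionals become

$$P(v,S)=w(v)\,\varphi(S-v),\qquad q_\psi(v,S)=f(v)\,\varphi(S-m),$$

where $w$ is the $\mathcal N(0,\Sigma)$ density.

In expectations, $(v,S)$ is drawn from $q_{\psi_0}$ and $m=m_0$. Define

$$\alpha_j(v,S)=\frac{q_{\psi_j}(v,S)}{\sum_iq_{\psi_i}(v,S)},\qquad\hat m=\sum_j\alpha_jm_j.$$

By exchangeability, $\hat m$ is the conditional mean of $m$ given $(v,S)$ and the unordered collection of the $\psi_j$.

*Proof of Theorem 3.* Part 1 follows from (7) and uniqueness.

For part 3, let $\mu$ be a minimizer. The problem is invariant under $(v,S)\mapsto(-v,-S)$, so uniqueness gives symmetry. Since $\mathcal E(\psi)\ge\mathrm{KL}(\mathcal N(m,I)\|\mathcal N(0,I+\Sigma))$, Theorem 1 shows that $m$ is bounded under $\mu$. We now use two variations.

First, push every $f$ forward by $v\mapsto v+\delta\chi(v)$, where $\chi$ is smooth with bounded derivative. For small $\delta$ this is a common bijection, so $B_K$ is unchanged. Differentiating the mean cost at $\delta=0$ gives

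$$\mathbb E\,\mathrm{div}\chi(v)=\mathbb E\big[\chi(v)\cdot\{(\Sigma^{-1}+I)v-m\}\big].\tag{8}$$

Hence the density ratio $L=dH_K/dH_0$, as a function of $v$, satisfies $\nabla L=L\,\mathbb E[m|v]$ in the sense of distributions. Thus $|\nabla L|\le CL$. Mollifications of $L$ satisfy the same inequality, so $\log L$ is Lipschitz. Taking $\chi$ linear in (8) gives

$$(\Sigma^{-1}+I)\,\mathbb E[vv^\top]=I+\mathbb E[mv^\top].\tag{9}$$

Second, replace every $m$ by $Am$, for a matrix $A$. By the variational bound of Barber & Agakov (2003), which is Gibbs' inequality for the index $j$, the new regularizer is at least

$$\log n+\mathbb E\log\alpha_0(v,Am+Z),\qquad Z\sim\mathcal N(0,I).$$

Here $\alpha_0$ is built from the original conditionals, and equality holds at $A=I$. The resulting upper bound on the gap is therefore minimized at $A=I$. It is differentiable, because $\nabla_S\log\alpha_0=m-\hat m$ is bounded. Its gradient is $\mathbb E[(m-v)m^\top]-\mathbb E[(m-\hat m)m^\top]$, so

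$$\mathbb E[(\hat m-v)m^\top]=0.\tag{10}$$

Combining (9) and (10),

$$\mathcal D:=\mathbb E[(\hat m-v)(\hat m-v)^\top]=\mathbb E[(\hat m-v)(m-v)^\top]=\mathbb E[(v-m)v^\top]=I-\Sigma^{-1}\mathbb E[vv^\top].$$

Since $\mathcal D$ is symmetric, $\mathbb E[vv^\top]$ commutes with $\Sigma$. Also, (10) gives $\mathbb E[vm^\top]=\mathbb E[\hat m\hat m^\top]$. Returning to $u$, we obtain

$$\mathrm{Cov}(H_K)=I-\mathcal D,\qquad(I+\Sigma)\,\mathrm{Cov}(H_K)=I+\mathbb E[\hat m\hat m^\top].\tag{11}$$

These imply both covariance bounds. If $e^\top\mathcal De=0$ for some $e\ne0$, then

$$\mathbb E(e\cdot(m-v))^2=\mathbb E[(e\cdot(\hat m-v))(e\cdot(S-v))]=0.$$

This is impossible, because $v$ has a density given $\psi_0$.

For part 2, take unit vectors with $e_2^\top R(I+J)^{-1/2}e_1=\rho$. Mix equally the two translates of $q^*$ with $(a,m)=\pm s(e_1,e_2)$, in the notation of Lemma 1. A Taylor expansion gives $\mathbb E\,\mathrm{KL}(\hat h\|q^*)=s^2/n+O(s^3)$, while $\mathbb E[m\cdot Ru]=\rho s^2$. By (7), $\Delta_K<\Delta_0$ when $n\rho>1$.

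If $H_K$ were Gaussian, part 3 would force $H_K=H_0$. Then (11) would give $\hat m=0$, and hence $\mathbb E|m|^2=\mathbb E[m\cdot S]=\mathbb E[\hat m\cdot S]=0$. The identity in (7) would yield $\Delta_K\ge\Delta_0$, a contradiction. □

### A.4. Sharp Asymptotics

**Lemma 3.** *Let $p$ be the density of $Y+Z$ in $\mathbb R^r$, where $Z\sim\mathcal N(0,I)$ is independent of an arbitrary $Y$. Let $g=\mathcal N(0,\sigma^2I)$ with $1\le\sigma^2\le2$, and put $D=\mathrm{KL}(p\|g)$. For every $\eta\in(0,1)$,*

$$\int p\,|\nabla\log(p/g)|^2\le C_{r,\eta}(D+D^{1-\eta}).$$

*Proof.* Put $e=\sqrt p-\sqrt g$, so that $\|e\|_2^2\le\min(D,2)$. The left side equals $4\|\nabla e+xe/(2\sigma^2)\|_2^2$.

Each ratio $\partial^\beta p/p$ is the conditional expectation of a fixed polynomial in $Z$ given $Y+Z$. All its moments under $p$ are therefore bounded independently of $Y$. Each $\partial^\beta\sqrt p/\sqrt p$ is a polynomial in these ratios, so every Sobolev norm of $\sqrt p$ is uniformly bounded. The same holds for $\sqrt g$. For $j\ge1/\eta$, Fourier interpolation gives

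$$\|\nabla e\|_2^2\le C\|e\|_2^{2(1-1/j)}\|e\|_{H^j}^{2/j}\le CD^{1-\eta}.$$

It remains to bound $\int|x|^2e^2$. Let $A=\{p>4g\}$. Outside $A$ we have $e^2\le g$, so Hölder's inequality gives

$$\int_{A^c}|x|^2e^2\le D^{1-\eta}\Big(\int|x|^{2/\eta}g\Big)^\eta.$$

On $A$ we have $g\le e^2\le p$, so $g(A)\le D$. By DV and Hölder's inequality,

$$\frac\eta8\int_A|x|^2p\le D+\int_Ag\,e^{\eta|x|^2/8}\le D+CD^{1-\eta}.\qquad\square$$

*Proof of Theorem 4.* Let $\omega$ be the volume of the unit ball in $\mathbb R^r$, and define

$$\varepsilon=n^{-1/(r+4)},\qquad b_*(v)=\Big(\frac{(r+2)(r+4)}{\omega\,w(v)}\Big)^{1/(r+4)},\qquad\Lambda=\frac{1}{4(r+4)}\int w\,b_*^4.$$

Using $\int w^a=a^{-r/2}\det(2\pi\Sigma)^{(1-a)/2}$, we see that (4) states $\Delta_K\sim\Lambda\varepsilon^4$.

Truncate the bandwidth by setting $b=\min(b_*,M)$, where $M=\varepsilon^{-\beta}$. Then $b$ is bounded below by a positive constant and is $O(M^2)$-Lipschitz. Since $\int wb_*^{4+r/2}<\infty$,

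$$\int w\,(b_*^4-b^4)=O(M^{-r/2}).\tag{12}$$

We write $\delta$ for any error of size $O(\varepsilon M^C)$, where the exponent $C$ depends only on $r$. Fix $\beta>0$ small enough that all such errors below are $O(\varepsilon^{1/2})$.

*Step 1: upper bound.* Let $\kappa(y)=\frac{r+2}{2\omega}(1-|y|^2)_+$. This density has covariance $I/(r+4)$ and satisfies $\int\kappa^2=\frac{2(r+2)}{\omega(r+4)}$.

Draw $v\sim w$ and $Y\sim\kappa$ independently, and put $m=v+\varepsilon b(v)Y$. Use $m$ as the mixing variable, write $\mu(m)$ for its density, and let $f$ be the conditional density of $v$ given $m$. Under $h$, we have $v\sim w$ and $S-v=\varepsilon b(v)Y+Z$.

For $t\le1$, the density of $tY+Z$ relative to $\varphi$ is

$$1+\frac{t^2(|x|^2-r)}{2(r+4)}+O(t^4e^{2|x|}).$$

Since $\Phi(1+y)=y^2/2+O(|y|^3)$, this gives

$$\mathrm{KL}(h\|P)=\varepsilon^4\Big(\frac{r}{4(r+4)^2}\int wb^4+\delta\Big).\tag{13}$$

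Next, $\mathbb E\,\mathrm{KL}(\hat h\|h)=\int h\,\mathbb E\Phi(\bar X)$. Here, for fixed $(v,S)$, the variables $X_j=q_{\psi_j}/h$ are iid with mean one. Put $\nu=\mathbb EX_0^2/n$. Then

$$\mathbb E\Phi(\bar X)\le\nu,\qquad \mathbb E\Phi(\bar X)\le\nu/2+O(\nu^{4/3})\quad\text{as }\nu\to0.\tag{14}$$

The first bound uses $\Phi(x)\le(x-1)^2$. For the second, take $a=\nu^{1/3}$. We have $\Phi(x)\le(x-1)^2/(2-2a)$ for $x\ge1-a$, and $\Phi\le1$ below that. The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives the Chernoff bound $\Pr(\bar X<1-a)\le e^{-a^2/(2\nu)}$.

By Bayes' rule, $X_0$ is the conditional density of $m$ given $(v,S)$, divided by $\mu(m)$. Suppose $|v|,|S|\le\log n$. Over distances $O(\varepsilon M)$, the functions $w$, $b$, and $\varphi(S-\cdot)$ change by factors $1+\delta$. Since $\kappa$ is Lipschitz, it follows that $\mu(m)=(1+\delta)w(v)$ on the support of this conditional density, and that

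$$\nu=(1+\delta)\,\frac{\varepsilon^4\int\kappa^2}{w(v)\,b(v)^r}.$$

We split the integral over $(v,S)$ into three regions.

- Where $|v|,|S|\le\log n$ and $b=b_*$, we have $\nu=(2+\delta)\varepsilon^4b_*^4/(r+4)^2$. The second bound in (14) gives a contribution of at most $\varepsilon^4\{(r+4)^{-2}\int wb_*^4+\delta\}$.
- Where $|v|,|S|\le\log n$ and $b=M$, the first bound gives $O(\varepsilon^4M^{-r}\log^rn)$.
- Elsewhere, use $\mathbb E\Phi(\bar X)\le\mathbb E[X_0\log X_0]$. Since $\mu(m)\ge cM^{-r}\min_{|v'-m|\le1}w(v')$, we have $\log X_0\le C(\log n+|v|^2+|S|^2)$. The Gaussian tails of $h$ make this contribution $o(n^{-2})$.

Adding (13), we obtain for some $c>0$

$$\Delta_K\le\varepsilon^4\big(\Lambda+O(\varepsilon^c)\big).\tag{15}$$

*Step 2: lower bound.* Let $\mu$ be any mixing distribution with finite gap. Define

$$\lambda=\frac{b^2}{2(r+4)},\qquad\gamma=(r+4)\lambda^2,\qquad w'\propto we^{-\varepsilon^4\gamma},\qquad g_v=\mathcal N\big(v,(1-2\varepsilon^2\lambda(v))^{-1}I\big).$$

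Let $\hat f=n^{-1}\sum_jf_j$, and put

$$\mathcal R=\mathbb E\int\hat f(v)\,\mathrm{KL}\big(\hat h(\cdot\,|v)\,\|\,g_v\big)\,dv\ge0.$$

Change the reference measure in (1) from $P$ to $w'(v)g_v(S)$. The two log density ratios are

$$\log\frac{w'}{w}=\varepsilon^4\Big(\int w\gamma-\gamma+\delta\Big),\qquad\log\frac{g_v(S)}{\varphi(S-v)}=\varepsilon^2\lambda(|S-v|^2-r)-\varepsilon^4(r\lambda^2+\delta).$$

The chain rule therefore gives

$$F_K(\mu)=\mathcal R+\varepsilon^4\Big(\int w\gamma+\delta\Big)+\mathbb E\,\mathrm{KL}(\hat f\|w')+\mathbb E\int fU_m,\tag{16}$$

where $U_m(v)=\varepsilon^2\lambda(v)|v-m|^2-(2r+4)\varepsilon^4\lambda(v)^2$.

We show that the last two terms of (16) sum to at least $-\varepsilon^4|\delta|$. Apply (3) to the densities $f$ with reference $w'$. Then use $\Phi(1+y)\ge sy-(e^s-1-s)$, with

$$s=s_m(v)=\big(4\varepsilon^4\lambda(m)^2-U_m(v)\big)_+.$$

Since $U_m+s_m\ge4\varepsilon^4\lambda(m)^2$ and $\int f=1$, those two terms are at least

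$$\inf_m\Big\{4\varepsilon^4\lambda(m)^2-\int w's_m-n\int w'(e^{s_m}-1-s_m)\Big\}.\tag{17}$$

Uniformly in $m$, the function $s_m$ is $O(\varepsilon^4M^4)$ and is supported within distance $O(\varepsilon M^2)$ of $m$. Hence $\int w's_m=\varepsilon^4\delta$. Substitute $v=m+\varepsilon y$. The Lipschitz bounds on $b$ and $w$, together with $(2r+8)\lambda^2=\lambda b^2$, give

$$s_m=\varepsilon^4\big\{\lambda(m)(b(m)^2-|y|^2)_++\delta\big\},\qquad w'(v)=w(m)+\delta.$$

Now $n\varepsilon^{r+8}=\varepsilon^4$ and $\int(1-|y|^2)_+^2dy=\frac{8\omega}{(r+2)(r+4)}$. Thus

$$n\int w'(e^{s_m}-1-s_m)=\varepsilon^4\Big\{4\lambda(m)^2\Big(\frac{b(m)}{b_*(m)}\Big)^{r+4}+\delta\Big\}.$$

Because $b\le b_*$, the quantity (17) is at least $-\varepsilon^4|\delta|$. Since $\gamma=b^4/(4(r+4))$, (12) and (16) yield

$$F_K(\mu)\ge\mathcal R+\varepsilon^4\big(\Lambda-O(\varepsilon^c)\big).\tag{18}$$

Together with (15), this proves (4).

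*Step 3: covariance.* Let $\mu$ be a minimizer. By (15) and (18), $\mathcal R=O(\varepsilon^{4+c})$. Direct differentiation gives

$$\nabla_S\log\frac{\hat h(S\,|\,v)}{g_v(S)}=\hat m-v-2\varepsilon^2\lambda(v)(S-v).$$

Apply Lemma 3 conditionally on $v$ and the mixture $\hat h$, and then apply Jensen's inequality. For sufficiently small $\eta$,

$$\mathbb E\big|\hat m-v-2\varepsilon^2\lambda(v)(S-v)\big|^2\le C(\mathcal R+\mathcal R^{1-\eta})=o(\varepsilon^4).\tag{19}$$

The entries of $Q=\lambda(v)^2(S-v)(S-v)^\top$ are bounded by $M^4|S-v|^2$, and $\mathrm{KL}(h\|P)\le\Delta_K=O(\varepsilon^4)$. Applying DV to $\pm\varepsilon^2M^{-4}$ times each entry gives

$$\mathbb E_hQ=\mathbb E_PQ+O(\varepsilon^2M^4)=\frac{\Lambda}{r+4}I+o(1).$$

By (19), $\mathcal D=\frac{4\Lambda}{r+4}\varepsilon^4I+o(\varepsilon^4)$. Equation (11) now gives (5). □

*Proof of Corollary 1.* Suppose $K_N\to\infty$. Monotonicity in $K$ and Theorem 2 give $\limsup G_{N,K_N}\le\Delta_K$ for every fixed $K$. Since $\Delta_K\to0$, (1) gives $\mathrm{KL}(h_N\|p_N)\to0$.

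Otherwise $K_N$ equals some constant $K$ along a subsequence. Along it, the two marginals of $u$ converge to $H_K$ and $\mathcal N(0,I)$, which differ by Theorem 3.

For coverage, $H_K$ has a positive density, so the rescaled endpoints of the interval converge to the corresponding quantiles under $H_K$. The limiting coverage is the standard normal probability of the resulting slab. Pinsker's inequality and $\mathrm{KL}(H_K\|\varphi)\le\Delta_K$ give the bound. □

*Proof of Proposition 2.* In the reduced limit problem, take

$$m\sim\mathcal N(0,\Sigma-\varepsilon^2I),\qquad f=\mathcal N(m,\varepsilon^2I),\qquad\varepsilon=n^{-1/(r+4)}.$$

Then $v\sim w$ and $S\,|\,v\sim\mathcal N(v-\varepsilon^2\Sigma^{-1}v,\ (1+\varepsilon^2)I-\varepsilon^4\Sigma^{-1})$. Hence $\mathrm{KL}(h\|P)=O(\varepsilon^4)$.

The conditional density of $m$ given $(v,S)$ is at most $C\varepsilon^{-r}$, so $q_\psi/h\le C\varepsilon^{-r}/\mu(m)$. Jensen's inequality over $\psi_1,\dots,\psi_K$ gives

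$$\mathbb E\,\mathrm{KL}(\hat h\|h)\le\int\mu(m)\log\Big(1+\frac{C\varepsilon^4}{\mu(m)}\Big)dm=O(\varepsilon^4\log^{r/2}n).$$

For the last step, use $\log(1+x)\le x$ where $\mu\ge\varepsilon^4$, and $\log(1+x)\le\sqrt x$ elsewhere.

Append a standard normal factor in the remaining $d-r$ coordinates, and transfer this construction to sample size $N$ as in Step 1 of the proof of Theorem 2. The resulting conditionals have the stated form. The polynomial bounds and the reverse Fatou lemma control the mean cost in place of truncation. □
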